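# Circular Chattering and Gain Divergence in Unit-Vector Control with Constant Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oscillation that an input delay induces in a unit-vector switching law is studied in dimension $n\ge2$. For the loop $\dot s(t)=-k\,s(t-h)/\|s(t-h)\|$, with constant gain, constant delay and no disturbance, every solution is shown to do exactly one of three things. It converges exponentially to uniform motion on a circle of radius $2kh/\pi$; or it approaches the classical relay oscillation of amplitude $kh$ on a line; or each of its components vanishes in every delay interval, and it is then ultimately bounded by $kh/2$. A necessary and sufficient condition for the first outcome is given. The condition holds for every affine initial function whose position and velocity are linearly independent, so the relay oscillation is unstable. As an application, the adaptive-robust controller of Roy and Kar, with scalar gain matrices and no uncertainty, is shown to have exponentially divergent spirals for every constant delay. For small delays an open set of initial functions diverges.

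**Index Terms.** Unit-vector control, input delay, chattering, adaptive-robust control, Euler-Lagrange systems.

## I. Introduction

### A. Background and Motivation

A switching controller that acts through a delay overshoots its sliding surface, and the resulting oscillation decides the accuracy of the loop. Multivariable switching laws are of two main kinds: one relay in each channel, or the unit vector $s/\|s\|$ [2].

Delayed relays are well understood. Fridman, Fridman and Shustin [3] showed that motions of a scalar relay loop settle into steady modes, of which only the slowest is stable. For $\dot y=-k\operatorname{sgn}y(t-h)$ this mode is a triangle wave of amplitude $kh$ and period $4h$. Shustin [4] treated systems with one relay per coordinate. Discrete-time relay oscillations were studied recently in [5].

These results do not cover the unit-vector law, whose channels are coupled through the norm. Its delayed version has appeared in physics as a model of a swimmer steering towards a target. The circular orbit is known from that setting, where it has been studied by experiment, simulation and reduced models [6], [7]. No global convergence theorem for it is known to the present author.

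The question also matters for control. The Adaptive Robust Outer Loop Control (AROLC) of Roy and Kar [1] sends a unit-vector law through an uncompensated input delay. Its gain rises while $\|s\|$ increases and falls while $\|s\|$ decreases. On a triangle wave these phases alternate. But does a multivariable loop oscillate back and forth at all?

### B. Contribution

All results concern $n\ge2$, a constant delay and no disturbance.

(i) For the switching loop with fixed gain and no boundary layer, the solutions that converge to a circle of radius $2kh/\pi$ are characterized exactly (Theorem 1). Neither planarity nor closeness to a circle is assumed.

(ii) Every other solution of that loop approaches a relay oscillation or oscillates rapidly in all directions (Theorem 2). The relay oscillation is unstable (Corollary 1).

(iii) In the complete AROLC loop with scalar gain matrices, adaptation opens the circle into an exponentially growing spiral. Such a spiral exists for every delay, and for small delays the divergence persists under perturbation of the initial data (Theorem 3).

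### C. Notations

The norm $\|\cdot\|$ is Euclidean, $\operatorname{Sgn}s=s/\|s\|$ for $s\ne0$, and $\operatorname{Sgn}0=0$. A subscript $h$ means evaluation at $t-h$. The bivector $y\wedge z$ has norm equal to the area of the parallelogram spanned by $y$ and $z$. Oriented planes are identified with $\mathbb C$, and $\omega=\pi/2$.

### D. Organization

Section II states the problem and analyses the switching loop. Section III treats AROLC. Section IV concludes.

## II. Analysis of the Switching Law

### A. Problem Formulation and Objective Definition

For the plant $M(q)\ddot q+N(q,\dot q)=\tau(t-h)$ and the tracking error $e_1=q^d-q$, AROLC gives the closed loop [1, (8)–(10)]

$$\ddot e_1=-K_2\dot e_{1h}-K_1e_{1h}-\Delta u_h+\sigma,\qquad \Delta u=\frac{\alpha\hat c\,s}{\max(\|s\|,\epsilon)},\tag{1}$$

$$\dot{\hat c}=\begin{cases}\|s\|,&\hat c>\gamma,\ s^T\dot s>0,\\-\|s\|,&\hat c>\gamma,\ s^T\dot s\le0,\\ \gamma,&\hat c\le\gamma.\end{cases}\tag{2}$$

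Here $\sigma$ is the lumped uncertainty and $\alpha,\epsilon,\gamma>0$. The variable $s$ is the lower half of $P[e_1^T\ \dot e_1^T]^T$, where $P$ solves the Lyapunov equation of the delay-free linear loop with right side $-Q$.

**Assumption 1.** The dimension is $n\ge2$, the delay $h>0$ is constant, and $\sigma=0$. Moreover $K_1=k_1I$, $K_2=k_2I$ and $Q=I$, with $k_1,k_2>0$.

The gains used in [1] have this form. The condition $\sigma=0$ holds, for example, when an exactly modelled free mass is regulated to the origin. Solving the Lyapunov equation gives

$$s=p_1e_1+p_2\dot e_1,\qquad p_1=\frac1{2k_1},\qquad p_2=\frac{1+k_1}{2k_1k_2}.$$

If $\hat c$ is frozen, the boundary layer is removed and only the switching term of $\dot s$ is kept, one obtains the *switching loop*

$$\dot s(t)=-k\operatorname{Sgn}s(t-h),\qquad k=\alpha p_2\hat c>0.\tag{3}$$

Each continuous initial function on $[-h,0]$ determines, by successive integration, a unique solution that is Lipschitz for $t\ge0$. There are two objectives.

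**O1:** To find the asymptotic behaviour of the reduced model (3).

**O2:** To decide whether the complete loop (1)–(2) is globally ultimately bounded.

Two families of solutions of (3) are explicit. A *relay oscillation* is $\Lambda(t)v$, where $v$ is a unit vector and $\Lambda$ is a triangle wave between $\pm kh$ with slopes $\pm k$. A *whirl* is

$$\frac{2kh}{\pi}\Big(v_1\cos\frac{\pi t}{2h}+v_2\sin\frac{\pi t}{2h}\Big),\qquad v_1,v_2\text{ orthonormal}.$$

For a given solution, a vector $w$ is called *slow* if $w^Ts$ has no zero on some closed interval of length $h$. The slow vectors form an open set $\mathcal S$.

### B. Preliminary Properties

Replacing $s(t)$ by $s(ht)/(kh)$ gives $k=h=1$. This normalization is used in the lemmas and proofs of this section, and $r=\|s\|$.

**Lemma 1.** *Every solution satisfies $r(t)\le1$ for all large $t$.*

*Proof.* Let $t\ge1$ and $r(t)>1$. Since $\|s(t)-s(t-1)\|\le1$, the angle between these two vectors is acute, with sine at most $1/r$. Thus $\dot r\le-\sqrt{1-r^{-2}}$, so $\sqrt{r^2-1}$ decreases at rate at least $1$. ∎

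Consequently, for any $t_j\to\infty$, a subsequence of $s(t_j+\cdot)$ converges locally uniformly on $\mathbb R$. The limit $\bar s$ is called a *limit trajectory*, and $\bar r=\|\bar s\|\le1$.

The next lemma is the classical persistence of slow oscillation, the simplest case of the zero-counting principle [8].

**Lemma 2.** *Let $y=w^Ts$ and $a\ge0$.*

*(a) If $y$ has no zero on $[a-1,a]$, its later zeros are more than $1$ apart.*

*(b) If $y\ge0$ and $y\not\equiv0$ on $[a-1,a]$, then $w$ is slow.*

*Proof.* Almost everywhere, $\dot y(t+1)$ has the sign of $-y(t)$.

(a) If $y(z)=0$ and $y$ has no zero on $[z-1,z)$, then $y$ is strictly monotone on $[z,z+1]$. Induction gives the claim.

(b) If $y$ has no zero in $[a,\infty)$, there is nothing to prove. Otherwise let $z\ge a$ be the first one. Then $y$ is nonincreasing on $[z,z+1]$ and $y(z+1)<0$. Let $z'$ be the last zero in that interval. Since $y\ge0$ on $[z'-1,z']$, it follows that $y<0$ on $(z',z'+1]$. By continuity, $y<0$ on a slightly later closed unit interval. ∎

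**Lemma 3.** *The only root of $F(\zeta)=\zeta^2+\omega^2(1-e^{-\zeta})$ with $\operatorname{Re}\zeta\ge0$ is the simple root $0$.*

*Proof.* Such a root $a+ib$ has modulus at most $\sqrt2\,\omega<\pi$. The equation $\operatorname{Im}F=2ab+\omega^2e^{-a}\sin b=0$ therefore forces $b=0$. Finally, $F(a)>0$ for $a>0$, and $F'(0)=\omega^2$. ∎

### C. Convergence Analysis

**Theorem 1.** *For a solution of (3) with $n\ge2$, the following are equivalent.*

*(a) All nonzero vectors of some two-dimensional subspace $L$ are slow.*

*(b) The difference between $s(t)$ and some whirl tends to zero.*

*When they hold, the convergence is exponential.*

*Proof.* The components of a whirl in its own plane are sinusoids with zeros $2$ apart, so (b) implies (a). Assume (a). It will be shown in turn that the solution stays away from the origin, becomes planar, and approaches the radius $2/\pi$.

**Step 1: An averaging identity.** The unit circle of $L$ is compact. By Lemmas 1 and 2, there is $T\ge0$ such that, on $[T,\infty)$, $r\le1$ and the zeros of $w^Ts$ are more than $1$ apart for every nonzero $w\in L$.

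Let $x$ be the orthogonal projection of $s$ on $L$. If $T\le a<b\le a+1$, no nonzero $w\in L$ annihilates both $x(a)$ and $x(b)$. These pairs $(a,b)$ form a connected set, so $L$ can be oriented to make

$$D(a,b):=\det(x(a),x(b))>0,\qquad T\le a<b\le a+1.\tag{4}$$

Only such pairs are considered below. Write $x=\rho e^{i\theta}$ with $\theta$ continuous. Then $0<\theta(b)-\theta(a)<\pi$.

Put $W(a,b)=s(a)\wedge s(b)$. Integrating (3) gives, for $a\ge T+1$,

$$W(a,b)=\int_{a-1}^{b-1}\frac{W(\xi,a)}{r(\xi)}\,d\xi.\tag{5}$$

The same identity holds for $D$. Hence $R=W/D$ is an average of its earlier values:

$$R(a,b)=\int_{a-1}^{b-1}R(\xi,a)\,\frac{D(\xi,a)}{r(\xi)D(a,b)}\,d\xi.\tag{6}$$

By (5), $W/(b-a)$ and $D/(b-a)$ extend continuously to $b=a$, the latter with a positive value. Thus $R$ is bounded when $a$ ranges over a compact subset of $[T+1,\infty)$. For $S\ge T+1$, let $\mathcal K_S$ be the closed convex hull of the values $R(a,b)$ with $S\le a\le S+1$.

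Read (6) as a Markov chain. Set $a_0=b$ and $a_1=a$, and draw $a_{j+1}$ from the probability density that (6) assigns to the pair $(a_j,a_{j-1})$. Then $R(a_j,a_{j-1})$ is a martingale, and

$$a_j-1\le a_{j+1}\le a_{j-1}-1.$$

If $a\ge S$, the sequence $a_1,a_2,\dots$ enters $[S,S+1]$ within a bounded number of steps. Stopping there gives

$$R(a,b)\in\mathcal K_S\quad\text{for all }a\ge S.\tag{7}$$

In particular, $D\ge\eta\|W\|$ for some $\eta>0$ and all $a\ge T+1$. The projection from the plane of $s(a),s(b)$ to $L$ has two singular values, each at most $1$, with product $D/\|W\|$. Both are therefore at least $\eta$, and $\rho\ge\eta r$.

For $t\ge T+2$ put

$$\beta(t)=\frac{\rho(t-1)}{r(t-1)}\in[\eta,1],\qquad \phi(t)=\theta(t)-\theta(t-1)\in(0,\pi).$$

Then $\dot x=-\beta e^{i\theta(t-1)}$, that is,

$$\dot\rho=-\beta\cos\phi,\qquad \rho\dot\theta=\beta\sin\phi.\tag{8}$$

For $t\ge T+3$, integration over one delay gives

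$$\rho(t)e^{i\phi(t)}=\rho(t-1)-\int_0^1\beta(t-\xi)e^{-i\Theta(\xi)}\,d\xi,\tag{9}$$

where $\Theta(\xi)=\theta(t-1)-\theta(t-1-\xi)$ increases from $0$ to a value below $\pi$.

**Step 2: The solution stays away from the origin.** Let $d=\rho\sin\phi>0$. Since $d=\operatorname{Im}(e^{-i\theta(t-1)}x)$,

$$\dot d=-\dot\theta(t-1)\,\rho\cos\phi,\qquad \dot\theta=\beta d/\rho^2.$$

Suppose that $\inf_{t\ge T+3}d=0$. Choose small $m_j\downarrow0$, and let $t_j\to\infty$ be the first time after $T+3$ at which $d=m_j$. Then $d\ge m_j$ on $[t_j-2,t_j]$. Also $\dot d(t_j)\le0$, so $\cos\phi(t_j)\ge0$. The imaginary part of (9) at $t_j$ gives

$$\int_0^1\sin\Theta\,d\xi\le m_j/\eta.\tag{10}$$

Let $\delta_j$ be the minimum of $\rho$ on $[t_j-2,t_j-1]$. After passing to a subsequence there are two cases.

**Case (i):** $\delta_j\to0$. Let the minimum occur at $t_j-1-\xi_*$. As $\rho$ is $1$-Lipschitz,

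$$\Theta'(\xi)\ge\frac{\eta m_j}{(\delta_j+|\xi-\xi_*|)^2}.$$

One side of $\xi_*$ in $[0,1]$ has length at least $1/2$. Take $\xi$ on that side, at a distance $l\in[\delta_j,1/4]$ from $\xi_*$. Over each of the distance ranges $[l/2,l]$ and $[l,2l]$, the function $\Theta$ changes by at least $\eta m_j/(9l)$. So $\Theta(\xi)$ is at least that far from both $0$ and $\pi$. Hence

$$\int_0^1\sin\Theta\,d\xi\ge\frac{2\eta m_j}{9\pi}\ln\frac1{4\delta_j},$$

which contradicts (10) for large $j$.

**Case (ii):** $\inf\delta_j>0$. Take a limit trajectory $\bar s$ along $t_j$. Its projection on $L$ does not vanish on $[-2,-1]$. Since

$$\|W(t_j-1-\xi,t_j-1)\|\le\eta^{-1}\sin\Theta(\xi),$$

inequality (10) shows that $\bar s$ has a constant direction $v$ on $[-2,-1]$. Equation (3) passes to the limit on a neighbourhood of $[-1,0]$ and gives

$$\bar s(0)=(\bar r(-1)-1)v,\qquad \dot{\bar r}(-1)=-1.$$

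The inequality $x(t_j)^Tx(t_j-1)\ge0$ now forces $\bar r(-1)\ge1$. Thus $\bar r>1$ just before $-1$, contrary to Lemma 1.

Therefore $d\ge m_0>0$. It follows that $\rho\ge m_0$, $\sin\phi\ge m_0$ and $\dot\theta\ge\eta m_0$. For some $c_1>0$ and all large $a$, this gives

$$c_1(b-a)\le D(a,b)\le b-a.\tag{11}$$

**Step 3: The solution becomes planar.** Doeblin's minorization argument is applied to the chain of Step 1. Write $g_j=a_{j-1}-a_j$. By (11), the conditional density of $g_{j+1}$ is at least $c_1g_{j+1}/g_j$ on $[1-g_j,1]$. Two facts follow:

- The event $g_2\ge1/2$ has probability at least $c_1/4$.
- If $g_j\ge1/2$, then $g_{j+1}$ has conditional density at least $c_1/2$ on $[1/2,1]$.

Let $S$ be large and $a\in[S+6,S+7]$. If $g_2\ge1/2$, then $a_2\in[S+5,S+6.5]$. A sum of four independent uniform variables on $[1/2,1]$ has density bounded below on $[2.1,3.9]$. Hence the density of $(a_6,g_7)$ on

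$$[S+2.6,S+2.9]\times[1/2,1]$$

has a positive lower bound independent of $S$, $a$ and $b$.

Now $R(a,b)$ is the expectation of $R(a_7,a_6)$, which lies in $\mathcal K_S$ because $a_7\ge S$. All these expectations share a common part of fixed mass $c_2>0$. Thus

$$\operatorname{diam}\mathcal K_{S+6}\le(1-c_2)\operatorname{diam}\mathcal K_S.$$

By (7), $R(a,b)$ converges exponentially as $a\to\infty$, uniformly in $b$. Each $R(a,b)$ is a decomposable bivector of norm at least $1$. So is the limit, which therefore defines an oriented plane.

Replace $L$ by this plane. Then $D/\|W\|\to1$ exponentially, so (4) holds with a larger $T$. The formulas and bounds of Steps 1 and 2, which used only (4) and $r\le1$, remain valid. In addition, for some $\nu>0$,

$$1-\beta=O(e^{-\nu t}),\qquad \|s-x\|=O(e^{-\nu t}).\tag{12}$$

**Step 4: The radius converges.** Let $m=\liminf r>0$ and $\bar m=\limsup r$. Every limit trajectory lies in $L$ and has $m\le\bar r\le\bar m$. It satisfies (8) and (9) with $\beta=1$ and $0<\phi<\pi$. In particular, $0<\dot\theta\le1/m$ along it.

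Choose a limit trajectory with $\bar r(0)=\bar m$ or with $\bar r(0)=m$. In either case $\dot{\bar r}(0)=0$, so $\phi(0)=\pi/2$. This implies $m\le2/\pi$, and (9) becomes

$$\bar r(0)=\int_0^1\sin\Theta\,d\xi,\qquad \bar r(-1)=\int_0^1\cos\Theta\,d\xi,\qquad 0<\Theta'\le\frac1m.\tag{13}$$

Take first $\bar r(0)=\bar m$. Since $\Theta(\xi)\le\xi/m$,

$$\bar m\le\int_0^{m\pi/2}\sin\frac\xi m\,d\xi+1-\frac{m\pi}2=1-\Big(\frac\pi2-1\Big)m.\tag{14}$$

Take next $\bar r(0)=m$. Put $\psi=\Theta(1)\in(0,\pi)$, $\kappa=\tan(\psi/2)$, and

$$f(\vartheta)=\kappa\sin\vartheta+\cos\vartheta-1=\sin\vartheta\,\big(\kappa-\tan(\vartheta/2)\big).$$

The function $f$ is positive on $(0,\psi)$, and $\int_0^\psi f=2\kappa-\psi$. By (13) and (14),

$$\begin{aligned}0&\le\int_0^1f(\Theta)\,(1-m\Theta')\,d\xi\\&=\kappa m+\bar r(-1)-1-m(2\kappa-\psi)\\&\le m\Big[\psi-\tan\frac\psi2-\Big(\frac\pi2-1\Big)\Big].\end{aligned}\tag{15}$$

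The bracket is strictly concave in $\psi$, with maximum $0$ at $\psi=\pi/2$. So equality holds throughout (15), which gives $\psi=\pi/2$ and $m\Theta'\equiv1$. Hence $m=2/\pi$, and (14) gives $\bar m=2/\pi$.

Thus $\rho\to2/\pi$. Every limit trajectory has constant radius, so also $\phi\to\pi/2$.

**Step 5: The convergence is exponential.** Put $y=\rho-2/\pi$, $\tilde\phi=\phi-\pi/2$ and $Y(t)=\max_{[t-1,t]}(|y|+|\tilde\phi|)$. Expanding (8) and $\phi=\int_{t-1}^t\dot\theta$, and using (12), gives

$$\tilde\phi=-\omega^2\!\int_{t-1}^ty+O(Y^2+e^{-\nu t}),\qquad \dot y=-\omega^2\!\int_{t-1}^ty+O(Y^2+e^{-\nu t}).$$

The linear part of the second equation has characteristic function $F(\zeta)/\zeta$. By Lemma 3 all its roots have negative real part, so it is exponentially stable [11].

Choose $\nu'>0$ below $\nu$ and below that decay rate. Since $Y\to0$, for any $\delta>0$ there is $t_0$ after which $Y^2\le\delta Y$. Variation of constants shows that $Y^*(t)=\sup_{t_0\le\xi\le t}e^{\nu'\xi}Y(\xi)$ satisfies

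$$Y^*\le C_\delta+C\delta Y^*,$$

with $C$ independent of $\delta$. For small $\delta$ this bounds $Y^*$. Therefore $y$ and $\dot\theta-\omega$ decay exponentially, and $\theta-\omega t$ converges exponentially. Together with (12), this proves the theorem. ∎

The solutions not covered by Theorem 1 are considered next.

**Theorem 2.** *For $n\ge2$, every solution of (3) has exactly one of the following properties.*

*(I) It converges exponentially to a whirl, and $\|s\|\to2kh/\pi$.*

*(II) All its limit trajectories are relay oscillations on one fixed line, and $\limsup\|s\|=kh$.*

*(III) It has no slow vector, and $\|s(t)\|\le kh/2$ for $t\ge h/2$.*

*Proof.* The amplitudes make the three properties mutually exclusive. If $r(t)>1/2$ for some $t\ge1/2$, the component along $s(t)$ is positive on $[t-1/2,t+1/2]$. Hence (III) holds when $\mathcal S$ is empty.

Suppose that $\mathcal S$ is not empty. Being open, it contains a basis of unit vectors $w_1,\dots,w_n$. By Lemma 2, the zeros of $s$ are eventually isolated. So, for large times, $\|\dot s\|=1$ and $\sum_i|w_i^T\dot s|\ge c>0$ almost everywhere. On a late unit interval $J$, each $w_i^Ts$ has at most two monotone pieces. Therefore

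$$c\,\operatorname{meas}\{t\in J:r<\delta\}\le\sum_i\int_{J\cap\{|w_i^Ts|<\delta\}}|w_i^T\dot s|\,dt\le4n\delta.$$

Every limit trajectory thus vanishes only on a null set. By dominated convergence it solves (3) on $\mathbb R$. In particular,

$$\mathcal N=\{w:\ w^Ts(t)\to0\}$$

is a proper subspace, and $\mathcal S\setminus\mathcal N$ is not empty.

Next, $\mathcal S\setminus\mathcal N$ is closed in $\mathbb R^n\setminus\mathcal N$. To see this, let $w\in\overline{\mathcal S}\setminus\mathcal N$. After a possible change of sign of $w$, some limit trajectory $\bar s=\lim s(t_j+\cdot)$ has $w^T\bar s(0)>0$. For slow $w'$ near $w$ and large $j$, Lemma 2(a) gives a closed unit interval containing $t_j$ on which $w'^Ts\ge0$. Let $j\to\infty$ and then $w'\to w$. It follows that $w^T\bar s\ge0$ on a closed unit interval containing $0$. By Lemma 2(b), $w^T\bar s$ has no zero on some closed unit interval. Uniform convergence on that interval gives $w\in\mathcal S$.

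**Case (i):** $\operatorname{codim}\mathcal N\ge2$. The set $\mathbb R^n\setminus\mathcal N$ is connected, and $\mathcal S\setminus\mathcal N$ is nonempty, open and closed in it. So every vector outside $\mathcal N$ is slow. Theorem 1, applied to a plane in $\mathcal N^\perp$, gives (I).

**Case (ii):** $\mathcal N=v^\perp$ with $\|v\|=1$. Each limit trajectory is $\bar y(t)v$, where $\dot{\bar y}=-\operatorname{sgn}\bar y(t-1)$ and $\bar y\neq0$ almost everywhere. Use a vector of $\mathcal S\setminus\mathcal N$ in the limiting argument above. It shows that every point where $\bar y\ne0$ lies in an interval $[a-1,a]$ on which $\bar y$ has one strict sign almost everywhere. Direct integration, with $|\bar y(a)|\le1$, shows that $\bar y$ is the triangle wave on $[a,\infty)$. Since $a$ can be arbitrarily negative, (II) follows. ∎

**Corollary 1.** *Consider (3) with $n\ge2$.*

*(a) If $s(t)=s_0+tv_0$ on $[-h,0]$, with $s_0,v_0$ linearly independent, then (I) holds.*

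*(b) Every relay oscillation is orbitally unstable.*

*(c) Among nowhere vanishing initial functions, those leading to (I) form an open set in the uniform norm.*

*Proof.* (a) For nonzero $w\in\operatorname{span}(s_0,v_0)$, the function $w^Ts$ is affine and not identically zero on $[-1,0]$. If it does not change sign, Lemma 2(b) applies to $\pm w$. Otherwise, say it turns positive at $z\in(-1,0)$. It then increases on $[0,z+1]$, so it is nonnegative on $[z,z+1]$, and Lemma 2(b) applies again. Theorem 1 gives (I).

(b) A relay oscillation has affine segments of length $1$ in time. An arbitrarily small transverse translation of such a segment satisfies (a).

(c) A Lipschitz function has zero derivative almost everywhere on its zero set. By induction over delay intervals, a solution with a nowhere vanishing initial function therefore has $\|\dot s\|=1$ almost everywhere and a null zero set. Dominated convergence then gives continuous dependence on the initial function over bounded time intervals. By compactness of the unit circle of $L$, condition (a) of Theorem 1 is witnessed on finitely many intervals with a positive margin. It thus survives small perturbations. ∎

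**Remark 1.** In outcome (I) the control eventually stops switching and rotates smoothly. Compared with a relay oscillation, the peak error is multiplied by $2/\pi$, while the Euclidean total variation of the control per unit time is multiplied by $\pi/2$. A boundary layer of radius $\epsilon<2kh/\pi$ does not remove the whirls, since they never enter it.

***Comparison with the existing results:***

- For a scalar relay the slow triangle wave is the stable mode [3], and [4] gives stability conditions for slow oscillations under coordinatewise relays. For the unit-vector law, Corollary 1 shows that one extra dimension destroys this stability.
- The circular orbit itself is not new [6], [7]. Theorems 1 and 2 determine its basin of attraction in every dimension and exclude any other slowly oscillating regime except the relay oscillation.
- The positivity behind (5), and its comparison with $b-a$, belong to the theory of Mallet-Paret and Nussbaum [9] for linear equations with given coefficients. Here the coefficient $1/r$ depends on the solution and has no a priori bound, which is why Step 2 is needed. Comparing upper and lower limits at extrema goes back to Wright [10]. Inequality (15) is what closes that comparison for (3).

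## III. Application: The AROLC Loop

On a whirl, $\|s\|$ is constant and proportional to the gain. This suggests that a slowly rising gain makes $\|s\|$ increase at every instant, so that (2) raises the gain further. The next theorem establishes this for (1)–(2), with no terms dropped.

**Theorem 3.** *Let Assumption 1 hold, and fix any $k_1,k_2,\alpha,\epsilon,\gamma>0$.*

*(a) For every $h>0$, the loop (1)–(2) has a solution on which $\|e_1\|$ and $\hat c$ are positive multiples of $e^{\lambda t}$, with $\lambda>0$.*

*(b) For all sufficiently small $h$, there is such a solution with*

$$\lambda=\frac2\pi\,\alpha p_2h+O(h^2)$$

*and the following property. For every initial function $(e_1,\dot e_1,\hat c)$ close enough to its own in the uniform norm, $\|e_1\|$ and $\hat c$ are bounded below by a positive multiple of $e^{\lambda t}$.*

*Proof.* Measure time in units of $h$, denote the new derivative by a prime, and put $p_0=p_1/p_2$. While $\|s\|>\epsilon$, $\hat c>\gamma$ and $s^Ts'>0$, the loop is

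$$\begin{aligned}e_1''(t+1)&=-hk_2e_1'-h^2k_1e_1-h^2\alpha\hat c\operatorname{Sgn}s,\\ \hat c'&=h\|s\|,\qquad s=\frac{p_2}h(e_1'+hp_0e_1).\end{aligned}\tag{16}$$

This system is smooth where $s\ne0$. It is invariant under positive scaling of $(e_1,\hat c)$ and under orthogonal transformations of $e_1$.

(a) In any plane, try

$$e_1=Ce^{zt},\qquad \hat c=\frac{A\|s\|}{\alpha p_2h},\qquad A>0.$$

This solves (16) if

$$\chi(z):=z^2e^z+hk_2z+h^2k_1+A(z+hp_0)=0,\qquad A\operatorname{Re}z=\alpha p_2h^2.\tag{17}$$

Let $\mu(A)$ be the largest real part of a root of $\chi$. For a retarded quasi-polynomial, this maximum is attained and depends continuously on the coefficients [12]. Thus $A\mu(A)\to0$ as $A\to0$.

For large $A$, define $b>0$ by $be^b=A$, and put $z=b+i\pi+\zeta$. Then $\chi(z)/(Az)\to1-e^\zeta$ locally uniformly as $A\to\infty$. By Hurwitz's theorem, $\mu(A)\to\infty$. The intermediate value theorem now solves (17).

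The root has positive real part, so $s^Ts'>0$. It is not real, because $\chi>0$ on $(0,\infty)$, so the solution is a spiral. For large $|C|$ the inequalities $\|s\|>\epsilon$ and $\hat c>\gamma$ hold on $[-1,\infty)$. Hence the spiral solves (1)–(2), with $\lambda=\operatorname{Re}z/h$.

(b) At $h=0$, (17) is solved by $A=\omega$ and $z=i\omega$. This root is simple, and $d\operatorname{Re}z/dA=\omega/(1+\omega^2)\ne0$. The implicit function theorem gives a solution of (17) with

$$A=\omega+O(h),\qquad z_*=i\omega+O(h),\qquad \mu:=\operatorname{Re}z_*=\frac{\alpha p_2h^2}{\omega}+O(h^3).$$

This yields the stated rate.

Let $T_*=2\pi/\operatorname{Im}z_*$, which is close to $4$. Let $\Phi$ be $e^{-\mu T_*}$ times the time-$T_*$ map of (16). The scaled and orthogonally transformed copies of the spiral form a manifold of fixed points of $\Phi$, of dimension $2n-2$. The derivative of $\Phi$ there is compact, and its nonzero eigenvalues are determined, with multiplicity, by the characteristic roots of the linearization [11]. The linearization splits into two parts.

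**Case (i): Directions normal to the plane.** Each of these $n-2$ directions has characteristic function $\chi$, and a root $z$ gives the eigenvalue $e^{(z-\mu)T_*}$. At $h=0$, $\chi=z(ze^z+\omega)$. Its roots in the closed right half-plane are $0$ and $\pm i\omega$, all simple.

Roots with real part at least $-1$ remain bounded as $h\to0$, so only these three need to be followed. Two become $z_*$ and $\bar z_*$, and give the eigenvalue $1$. Since $\chi(-hp_0)=O(h^2)$, the third is $-hp_0+O(h^2)$, which has negative real part.

**Case (ii): Directions in the plane, together with the gain.** Multiply the spiral's $e_1$ by $1+(z_*+hp_0)X$ and its gain by $1+Z$, with $X$ complex and $Z$ real. Define

$$\chi_+(\zeta)=\chi(z_*+\zeta),\qquad G_+(\zeta)=z_*+\zeta+hp_0,$$

and define $\chi_-,G_-$ in the same way with $\bar z_*$. To first order, the relative change of $\|s\|$ is $U=\operatorname{Re}(G_+(\partial_t)X)$. The linearized equations are

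$$\chi_+(\partial_t)X=A(U-Z),\qquad Z'=\mu(U-Z),$$

where $e^{\partial_t}$ is the unit time shift. Their characteristic determinant in the variables $(X,\bar X,Z)$ is

$$H(\zeta)=(\zeta+\mu)\chi_+\chi_--\tfrac12A\zeta\,(G_+\chi_-+G_-\chi_+),$$

and a root $\zeta$ gives the eigenvalue $e^{\zeta T_*}$. At $h=0$,

$$\chi_\pm=(\zeta\pm i\omega)\big[\omega(1-e^\zeta)\pm i\zeta e^\zeta\big],\qquad H(\zeta)=\zeta(\zeta^2+\omega^2)e^{2\zeta}F(\zeta).$$

By Lemma 3, the roots in the closed right half-plane are then a double root at $0$ and simple roots at $\pm i\omega$. As before, only these need to be followed.

For $h>0$ the double root remains at $0$, because $\chi_\pm(0)=0$. At $\zeta_0=-z_*-hp_0$ one has $G_+=0$ and $\chi_+=\chi(-hp_0)=O(h^2)$, so $H(\zeta_0)=O(h^2)$. The simple root near $-i\omega$ is therefore $\zeta_0+O(h^2)$. Its real part, and that of its conjugate, is $-hp_0+O(h^2)<0$.

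The two cases show that the eigenvalue $1$ has algebraic multiplicity $2(n-2)+2$, the dimension of the manifold of fixed points. The rest of the spectrum lies strictly inside the unit circle. Take local coordinates $\xi$ along the manifold and $y$ transverse to it. In an adapted norm, the iterates of $\Phi$ satisfy

$$\|y_{j+1}\|\le\kappa\|y_j\|,\qquad \|\xi_{j+1}-\xi_j\|\le C'\|y_j\|,\qquad \kappa<1.$$

Summing these estimates shows that an orbit starting sufficiently near the fixed point stays as near as desired.

Thus $e^{-\mu t}(e_1,e_1',\hat c)$ stays uniformly close to its value on the spiral. By (16), so does $e^{-\mu t}e_1''$. The strict inequalities $\|s\|>\epsilon$, $\hat c>\gamma$ and $s^Ts'>0$ consequently hold for all $t\ge0$. The perturbed solutions therefore solve (1)–(2), and they grow as claimed. ∎

**Remark 2.** Theorem 2 of [1] asserts uniform ultimate boundedness of AROLC. Read as a global statement, it fails under Assumption 1 for every delay, including those below the bound of [1, Theorem 1]. The Razumikhin inequality assumed there does hold along the spiral: with uncertainty bound zero, the Lyapunov function of [1] is a multiple of $e^{2\lambda t}$. The gap is that the quantity $\Gamma$ in [1, (24)] is treated as a constant, although it depends on $\hat c$, which is not shown to be bounded. For the gains $k_1=k_2=1$ and $\alpha=2$ used in [1], the growth rate is $4h/\pi+O(h^2)$. This does not contradict the finite-duration experiments reported there.

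## IV. Conclusion

For the undisturbed unit-vector loop with constant gain and delay, every solution with a slowly oscillating component approaches either a circle of radius $2kh/\pi$ or an unstable relay oscillation. The basin of the circles has been characterized exactly. Rotation also defeats the adaptive law of AROLC: with scalar gain matrices, the error and the gain can grow together exponentially for every constant delay.

Two questions about (3) remain open: the finer dynamics of the rapid solutions in (III), and whether the open set in Corollary 1(c) is dense. Time-varying delays and non-scalar gains are not covered.
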